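# The input cost of recursive model-free control barrier functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free control barrier functions (CBFs) for systems of relative degree $r$ have been built by nesting $r$ funnel constraints. We ask how much input is needed to stay in the set where such a CBF is positive. We study the single-input integrator chain, with constant funnel widths whose successive ratios are bounded above and below. As $r\to\infty$, from all but a vanishing fraction of that set, every controller needs an input that is doubly exponential in $r$, even if it knows the model. With the logarithmic transformation of prescribed performance control, it needs a tower of exponentials of height $(1+o(1))r$. Both growth classes are attained. The growth is caused by the nesting: for the same chain and a given feasible initial state, another model-free CBF needs arbitrarily little more input than the output constraint itself.

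## 1. Introduction

A control barrier function certifies that a set can be kept invariant, provided the actuator can supply the required input [3]. Lanza, Köhler, Dennstädt, Berger and Worthmann [1, 2] constructed one CBF that serves a whole class of unknown systems. For relative degree $r$, it is obtained by applying a fixed nonlinearity $r-1$ times, and the barrier condition is verified for unconstrained inputs.

This construction turns a feedback recursion into a *set*, which any controller may try to keep invariant. One can therefore ask what the set itself costs: what is the least input amplitude that keeps the state inside it? A lower bound applies at once to the model-free feedback, to every CBF quadratic program that keeps the barrier positive, and to optimal control with a perfect model.

**Related work.** The recursion comes from funnel control [4]. Low-complexity prescribed performance control (PPC) [5] uses a logarithmic counterpart. Both avoid the complicated formulas of backstepping designs such as [6]. Recursive *upper* bounds on the auxiliary variables appear in [7, Lem. 2.2] and [1, Lem. 13], and our upper bounds follow that argument. To our knowledge, it was not known whether their rapid growth is real or an artifact of the estimates.

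Input constraints have been handled by modifying the funnel controller [8], and a simpler higher-order design is given in [9]. That a candidate CBF may be infeasible under input bounds is well known, see e.g. [10]. The effect studied here also differs from high-gain peaking [11], since no choice of controller avoids it.

**Contribution.** For the single-input integrator chain with constant widths, we prove the following.

- If the ratios of successive widths are bounded above and below, the cost for almost every sequence of initial values lies between $\exp(c(13/3)^{r/2})$ and $\exp(C3^r)$ for large $r$. For the logarithmic recursion it is a tower of height $r+O(1)$ (Theorem 5, Corollary 6).
- For the CBF of [1] with fixed order and *arbitrary* constant widths, we give states with relative output margin $\varepsilon$ that cost at least a constant times $\varepsilon^{-9},\varepsilon^{-15},\varepsilon^{-39},\varepsilon^{-65}$ for $r=3,4,5,6$. The output constraint alone costs $O(\varepsilon^{-r})$ (Theorem 7).
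- For a given feasible initial state, a different model-free CBF makes the overhead arbitrarily small (Proposition 13).

The lower bounds rest on a cascade. When one auxiliary variable reaches its boundary at high speed, a later one is forced to reach its boundary much faster.

**Nomenclature.** We set $[r]=\{1,\dots,r\}$, $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=\exp(\operatorname{tow}(n))$. The letters $c,C$ denote positive constants that may change between occurrences. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$.

## 2. System class and control objective

The single-input systems of [1] have the form

$$
\dot\xi_i=\xi_{i+1}\ \ (i<r),\qquad \dot\xi_r=f(\xi,\eta)+g(\xi,\eta)u,\qquad \dot\eta=q(\xi,\eta),\tag{1}
$$

with output $y=\xi_1$. The maps $f,g,q$ are locally Lipschitz, $g>0$, and the $\eta$-dynamics are bounded-input bounded-state stable. We measure input cost on the simplest member of this class,

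$$
y^{(r)}=u.\tag{2}
$$

### 2.1. Control objective

The aim is $|y(t)|<\psi_1$. Given widths $\psi_1,\psi_2,\dots$, define

$$
\beta_1=\xi_1/\psi_1,\qquad \beta_{k+1}=\xi_{k+1}/\psi_{k+1}+\kappa(\beta_k),
$$

where $\kappa:(-1,1)\to\mathbb R$ is one of

$$
\kappa_F(s)=\frac{s}{1-s^2},\qquad \kappa_P(s)=\ln\frac{1+s}{1-s}.
$$

The choice $\kappa_F$ gives the variables of [1] for the zero reference. The choice $\kappa_P$ gives the recursion of [5] with constant performance functions $\psi_k$ and gains $\psi_{k+1}$.

**Assumption 1.** The widths are positive constants, and for some $\Sigma\ge1$ all ratios $\sigma_k:=\psi_{k+1}/\psi_k$ lie in $[1/\Sigma,\Sigma]$.

The barrier function $b=\frac12(1-\beta_r^2)$ is positive exactly on

$$
\mathcal D^r=\{\xi\in\mathbb R^r: |\beta_k|<1\text{ for all }k\in[r]\}.
$$

The map $\xi\mapsto(\beta_1,\dots,\beta_r)$ is a diffeomorphism onto $(-1,1)^r$ with constant Jacobian determinant. We therefore describe initial states by their values $\beta^0_k$, and relative volumes agree in both coordinates.

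The associated model-free feedback is

$$
u=-\frac{2\lambda(t)}{\psi_r}\kappa(\beta_r),\qquad 0<\underline\lambda\le\lambda(t)\le\bar\lambda,\tag{3}
$$

with measurable $\lambda$. For $\kappa_F$, these are the controls $\lambda\nabla_{\xi_r}b/b$ of [1].

### 2.2. Input cost

**Definition 2.** A function $y\in W^{r,\infty}([0,1];\mathbb R)$ is *admissible of order $r$* if $(y,\dots,y^{(r-1)})(t)\in\mathcal D^r$ for all $t\in[0,1]$. The *input cost* $M_r(\beta^0)$ is the infimum of $\|y^{(r)}\|_\infty$ over all admissible $y$ with $\beta_k(0)=\beta_k^0$ for $k\in[r]$.

No feedback structure is imposed. The function $M_r$ is upper semicontinuous, hence measurable, because an input that works for one initial state also works for nearby ones.

**Example 3.** Take $\kappa_F$, $\psi_k=1$ and $\beta_k^0=(-1)^{k-1}/10$. The initial state is $(0.1,-a,a,-a,\dots)$ with $a=\frac1{10}+\frac{10}{99}<0.21$. Here $b=0.495$, close to its maximum $1/2$. The motion

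$$
y(t)=ae^{-t}-\tfrac{10}{99}
$$

starts at this state and satisfies $|y|<0.11$ and $|u|\le a$ for every order $r$. Nevertheless, Theorem 5 will show that staying in $\mathcal D^r$ requires $\|u\|_\infty>\exp(2^r)$ for all large $r$. $\diamond$

## 3. The cost of keeping the barrier function positive

Along an admissible trajectory, put $x_k=y^{(k-1)}/\psi_k$, $v_0=0$, and

$$
z_k=\kappa(\beta_k),\qquad h_k=\kappa'(\beta_k),\qquad p_k=\dot\beta_k,\qquad v_k=\dot z_k=h_kp_k.
$$

Then, for $k<r$,

$$
\dot x_k=\sigma_kx_{k+1},\qquad x_{k+1}=\beta_{k+1}-z_k,\qquad p_k=v_{k-1}+\sigma_kx_{k+1}.\tag{4}
$$

Since $|\beta_{k+1}|<1$, this gives a tracking rule:

**(T)** If $A\le v_{k-1}/\sigma_k\le B$, then $z_k$ increases when $z_k\le A-1$ and decreases when $z_k\ge B+1$.

Differentiation gives, almost everywhere and whenever all indices are at most $r+1$,

$$
\begin{aligned}
\dot p_k&=\dot v_{k-1}+\sigma_k\sigma_{k+1}x_{k+2},&
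\dot v_k&=\kappa''(\beta_k)p_k^2+h_k\dot p_k,\\
\ddot p_k&=\ddot v_{k-1}+\sigma_k\sigma_{k+1}\sigma_{k+2}x_{k+3},&
\ddot v_k&=\kappa'''(\beta_k)p_k^3+3\kappa''(\beta_k)p_k\dot p_k+h_k\ddot p_k.
\end{aligned}\tag{5}
$$

Both nonlinearities are odd and satisfy

$$
\max\{1+s^2,|\kappa(s)|\}\le\kappa'(s)\le2(1-|s|)^{-2},\qquad |\kappa''|\lesssim(\kappa')^2,\qquad|\kappa'''|\lesssim(\kappa')^3.
$$

In particular, $\ln h_k$ is a globally Lipschitz function of $z_k$. With $z=\kappa(s)$, we also use the following elementary facts.

- For $\kappa_F$, we have $1-|s|\le1/(2|z|)$ and $\kappa'\le1+3z^2$. As $z\to+\infty$, $\kappa'=2z^2(1+O(1/z))$, $\kappa''\sim8z^3$ and $\kappa'''\sim48z^4$.
- For $\kappa_P$, we have $1-|s|\le2e^{-|z|}$, $\kappa'=2/(1-s^2)=1+\cosh z$, $\kappa''=s(\kappa')^2$ and $\int_{-1}^1|\kappa|<\infty$.

### 3.1. Main results

A sequence $\beta^0\in(-1,1)^{\mathbb N}$ specifies an initial state for every order. By (4), it also determines the initial values $z_k^0,h_k^0,v_k^0$.

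**Definition 4.** The sequence $\beta^0$ is *expanding* if there are $C_0,\chi>0$ with $h_k^0\le k^{C_0}$ and $|v_k^0|\ge e^{\chi k}$ for all large $k$. For $\kappa_P$, we also require that each of $z_k^0\ge5$ and $z_k^0\le-5$ holds infinitely often.

With $\Pi_j=h_1\cdots h_j$ and $\Pi_0=1$, equation (4) yields

$$
v_j=\Pi_j\sum_{i\le j}\frac{\sigma_ix_{i+1}}{\Pi_{i-1}}.\tag{6}
$$

In Example 3, $h_k^0=h>1$ is constant and $v_k^0/h^k\to-a/(1+1/h)$. That sequence is thus expanding.

**Theorem 5.** *Let Assumption 1 hold and let $\beta^0$ be expanding. There are $c>0$ and $C\in\mathbb N$, independent of $r$, such that for all large $r$,*

$$
\begin{aligned}
\exp\big(c\,(13/3)^{r/2}\big)&\le M_r(\beta^0)\le\exp(C\,3^r)&&\text{if }\kappa=\kappa_F,\\
\operatorname{tow}(r-C)&\le M_r(\beta^0)\le\operatorname{tow}(r+C)&&\text{if }\kappa=\kappa_P.
\end{aligned}
$$

*The input of the closed loop (2), (3) satisfies the upper bounds on $[0,\infty)$, with $C$ also depending on $\underline\lambda,\bar\lambda$.*

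**Corollary 6.** *Under Assumption 1, almost every $\beta^0$ is expanding with respect to the uniform product measure on $(-1,1)^{\mathbb N}$. Moreover, the following fractions tend to zero as $r\to\infty$:*

1. *for $\kappa_F$ and any $\delta\in(0,1]$, the fraction of $(-\delta,\delta)^r$ on which $M_r\le\exp(2^r)$;*
2. *for $\kappa_P$ and any $\theta\in(0,1)$, the fraction of $(-1,1)^r$ on which $M_r\le\operatorname{tow}(\lfloor\theta r\rfloor)$.*

The same mechanism acts at small orders, whatever constant widths are chosen.

**Theorem 7.** *Let $\kappa=\kappa_F$. Fix $r\ge3$ and arbitrary positive constants $\psi_1,\dots,\psi_r$. For $\beta^0=(1-\varepsilon,0,\dots,0)$, at which $b$ is maximal, and all small $\varepsilon>0$,*

$$
c\,\varepsilon^{-e_r}\le M_r(\beta^0)\le C\varepsilon^{-3^{r-1}},\qquad e_{2i+3}=9\left(\tfrac{13}3\right)^i,\quad e_{2i+4}=15\left(\tfrac{13}3\right)^i,
$$

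*with $c,C$ independent of $\varepsilon$. From the same state, an input of size $O(\varepsilon^{-r})$ keeps $|y|<\psi_1$ for all time.*

### 3.2. Impacts and their propagation

We regard $\beta_k$ as a particle between walls at $\pm1$, driven by $v_{k-1}$. The next definition describes its fast arrival at a wall.

**Definition 8.** Let $y$ be admissible of order $r$, and let $2\le k<r$. The following conditions are to hold for $y$ or for $-y$.

(F) For $\kappa_F$, an *impact of size $V$ at level $k$* is an interval on which $z_k$ increases from $V/2$ to $3V/4$ and, almost everywhere,

$$
|v_{k-1}-\sigma_kV|\le V^{0.99},\qquad|\dot v_{k-1}|\le V^{2.9},\qquad|\ddot v_{k-1}|\le V^{1.9}(V^3+|x_{k+2}|).
$$

(P) For $\kappa_P$, it is an interval $[t_0,t_*]$ on which $-V^4\le\dot v_{k-1}\le-V$, with

$$
z_k(t_0)\in[V/3,2V/3],\qquad v_{k-1}(t_0)=\sigma_kV,\qquad v_{k-1}(t_*)=\sigma_k(V-8).
$$

In the next two lemmas, Assumption 1 is in force and $o(1)$ refers to $V\to\infty$. All constants, thresholds and error terms depend only on $\Sigma$. In particular, they are uniform in $k$, $r$ and the trajectory.

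**Lemma 9.** *Let $\kappa=\kappa_F$ and $k+3\le r$. Every impact of sufficiently large size $V$ at level $k$ contains an impact of size $W\ge cV^{13/3}$ at level $k+2$.*

*Proof. Step 1: The impact creates a pulse.* This step needs only $k+2\le r$. Put $\zeta=z_k/V$ and $\phi(\zeta)=2\zeta^2(1-\zeta)$. By (4),

$$
p_k=\sigma_kV(1-\zeta+o(1)),\qquad v_k=\sigma_kV^3(\phi(\zeta)+o(1)),\qquad\dot\zeta\asymp V^2.\tag{7}
$$

Let $d=\sigma_{k+1}z_{k+1}-\sigma_kV^3\phi(\zeta)$, so that $p_{k+1}=-d+o(V^3)$. Fix a small $\epsilon>0$. While $|d|\ge\epsilon V^3$, the variable $\beta_{k+1}$ moves in one direction with speed at least $\epsilon V^3/2$. Hence $|d|\le\epsilon V^3$ is reached within time $4/(\epsilon V^3)$.

This inequality then persists. Indeed, at $|d|=\epsilon V^3$ we have $z_{k+1}\asymp V^3$, so $v_{k+1}$ has the sign of $-d$ and modulus $\gtrsim\epsilon V^9$. The derivative of $V^3\phi(\zeta)$ is only $O(V^5)$.

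Since $\epsilon$ is arbitrary, on the subinterval $I'$ where $\zeta\ge0.55$ we obtain

$$
\sigma_{k+1}x_{k+2}=-\sigma_kV^3(\phi(\zeta)+o(1)),\quad z_{k+1}\asymp V^3,\quad h_{k+1}\asymp V^6,\quad|p_{k+1}|\lesssim V^3.\tag{8}
$$

Now (5) gives $\dot p_k=-2\sigma_kz_k^2p_k(1+o(1))$. Therefore, on $I'$,

$$
|\dot v_k|\lesssim V^5,\qquad \ddot v_k=48\sigma_kz_k^4p_k^2V(1-2\zeta)+o(V^7)+O(V^2|x_{k+3}|).\tag{9}
$$

*Step 2: The peak of the pulse forces a fast crossing.* We have $\phi(0.6)<\phi(2/3)$ and $\phi(0.7)<\phi(2/3)$. Apply the mean value theorem to $x_{k+2}$, using (7) and (8). While $\zeta\in[0.6,0.7]$, the variable $x_{k+3}$ first takes a value below $-cV^5$ and later one above $cV^5$.

Put $Z=V^{5/2}$. Since $|x_{k+3}+z_{k+2}|<1$, this range contains an interval $[t_1,t_2]$, of length $\ell$, with

$$
z_{k+2}(t_1)=Z,\qquad z_{k+2}(t_2)=-Z,\qquad|z_{k+2}|\le Z\ \text{ on }[t_1,t_2].
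$$

On this interval $x_{k+2}$ varies by $O(Z\ell)$. By (4) and (9), the function $P(t)=v_k(t)+\sigma_{k+1}x_{k+2}(t_1)$ satisfies

$$
p_{k+1}=P+O(Z\ell),\qquad\ddot P\le-cV^7.
$$

Moreover, $z_{k+1}=\beta_{k+2}-x_{k+2}$ varies by $O(1+Z\ell)$, so $\beta_{k+1}$ varies by $O(V^{-6}(1+Z\ell))$.

Let $J_1,J_2,J_3$ be the integrals of $P$ over the three thirds of $[t_1,t_2]$. Each is $O(V^{-6}(1+Z\ell)+Z\ell^2)$, whereas $J_1-2J_2+J_3\le-cV^7\ell^3$. Hence

$$
V^7\ell^3\lesssim V^{-6}+V^{-7/2}\ell+V^{5/2}\ell^2.
$$

This gives $\ell\lesssim V^{-13/3}$ and $Z\ell\lesssim V^{-11/6}=o(V^{-5/3})$.

It follows that $z_{k+1}$ drops by $2+o(1)$ over $[t_1,t_2]$. Thus the mean of $p_{k+1}$, and also that of $P$, is at most $-cV^{-5/3}$. A concave function attains its minimum at an endpoint. So for some $i\in\{1,2\}$,

$$
W:=-v_{k+1}(t_i)/\sigma_{k+2}\quad\text{satisfies}\quad V^{13/3}\lesssim W\lesssim V^9,
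$$

where the upper bound comes from (8).

*Step 3: The speed persists near the wall.* Suppose that $J\subset I'$ is an interval containing $t_i$ on which $|z_{k+2}|\ge Z$ and $-p_{k+2}\gtrsim W+|z_{k+2}|$. We claim that

$$
|J|\lesssim\frac1{ZW}=o(V^{-2}),\qquad v_{k+1}=-\sigma_{k+2}W\big(1+O(V^{-1/6})\big)\ \text{ on }J.\tag{10}
$$

Indeed, $\beta_{k+2}$ moves by at most $1/(2Z)$ on $J$, so $\int_J(W+|x_{k+3}|)\lesssim1/Z$. By (5) and (9), $p_{k+1}$ varies by $O(1/Z+V^5/(ZW))$. This is $O(V^{-1/6})$ times $|p_{k+1}(t_i)|\asymp WV^{-6}$. Also $z_{k+1}=\beta_{k+2}-x_{k+2}$, and hence $\ln h_{k+1}$, varies by $O(1/Z)$. This proves (10).

Suppose $i=1$. Let $J=[t',t_1]\subset I'$ be maximal with $v_{k+1}\le-\frac78\sigma_{k+2}W$. By (4), $z_{k+2}\ge Z$ and $-p_{k+2}\gtrsim W+z_{k+2}$ on $J$. By (10), $t'$ is interior to $I'$ and the defining inequality is strict at $t'$. This contradicts maximality.

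Thus $i=2$. Let $J=[t_2,t']\subset I'$ be maximal with $v_{k+1}\le-\frac78\sigma_{k+2}W$ and $z_{k+2}\ge-\frac34W$. Then $-p_{k+2}\ge\sigma_{k+2}(W/8-1)$, so (10) applies. The interval can therefore end only at $z_{k+2}(t')=-\frac34W$.

*Step 4: The arrival is an impact.* On $J$, equations (5), (9) and (10) give

$$
|p_{k+1}|\lesssim WV^{-6},\qquad|\dot p_{k+1}|\lesssim V^5+W,\qquad|\ddot p_{k+1}|\lesssim V^7+V^2W+|x_{k+4}|.
$$

Using $z_{k+1}\asymp V^3$ and $V\lesssim W^{3/13}$ in (5), we find

$$
|\dot v_{k+1}|\lesssim W^{33/13},\qquad|\ddot v_{k+1}|\lesssim W^3+W^{18/13}|x_{k+4}|.
$$

Finally, the error in (10) is $O(WV^{-1/6})=O(W^{53/54})$. Hence the part of $J$ where $-z_{k+2}\ge W/2$ is an impact for $-y$. ∎

**Lemma 10.** *Let $\kappa=\kappa_P$ and $k+2\le r$. Every impact of sufficiently large size $V$ at level $k$ contains an impact of size $W\ge e^{V/2}$ at level $k+1$.*

*Proof. Step 1: The variable $\beta_k$ turns around.* Each unit drop of $v_{k-1}/\sigma_k$ takes a time between $cV^{-4}$ and $C/V$. During the first such drop, $p_k\ge\sigma_k$ as long as $z_k\le V-3$. Since $1-\beta_k(t_0)\le2e^{-V/3}$, the value $z_k=V-3$ is reached during this drop.

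By (4), $p_k$ cannot then stay positive until $v_{k-1}=\sigma_k(V-4)$. Its first zero $t_1$ thus satisfies $z_k(t_1)\ge V-3$ and $t_*-t_1\gtrsim V^{-4}$. By (T), on $[t_1,t_*]$,

$$
V-9\le z_k\le V+1,\qquad h_k\asymp H:=e^V.
$$

The interval $[t_0,t_1]$ has length $O(1/V)$. On it, $v_k\ge0$ and $\int v_k\ge V/3-3$. Whenever $\beta_{k+1}\le0$, we have $p_{k+1}\ge v_k-\Sigma$. So $\beta_{k+1}$ is positive at some time in this interval, and afterwards stays above $-O(1/V)$. In particular, $\beta_{k+1}(t_1)\ge-1/2$.

*Step 2: The variable $\beta_{k+1}$ falls to the lower wall.* Put $Z=\sqrt V$. Let $[t_1,t_2]\subset[t_1,t_*]$ be maximal with $z_{k+1}\ge-Z$, and let $\ell$ be its length. On it, $x_{k+2}\le Z+1$, so

$$
\dot p_k\le-V/2,\qquad p_{k+1}\le-cHV(t-t_1)+CZ.
$$

Integration, with $|\beta_{k+1}|<1$ and $Z\ell=o(1)$, gives $\ell\lesssim(HV)^{-1/2}$. Therefore $t_2<t_*$ and $z_{k+1}(t_2)=-Z$.

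Let $P=-p_k(t_2)\ge V\ell/2$. Over $[t_1,t_2]$, the sum $\beta_{k+1}=z_k+x_{k+1}$ drops by at least $1/4$. Its first term drops by at most $CHP\ell$. Its second term equals $(p_k-v_{k-1})/\sigma_k$ and drops by at most $\Sigma P$. Thus

$$
1/4\le CHP^2/V+\Sigma P.
$$

It follows that $P\gtrsim\sqrt{V/H}$ and

$$
W_0:=-v_k(t_2)/\sigma_{k+1}\asymp HP\gtrsim\sqrt{VH}.
$$

*Step 3: The speed persists near the wall.* Let $[t_2,t_3]\subset[t_2,t_*]$ be maximal with $|v_k/\sigma_{k+1}+W_0|\le W_0/8$ and $z_{k+1}\ge-W_0/2$. On it, $p_{k+1}\le-cW_0$. Using $\beta_{k+1}$ as integration variable, we get

$$
t_3-t_2\lesssim\frac{e^{-Z}}{W_0},\qquad\int_{t_2}^{t_3}|x_{k+2}|\,dt\lesssim\frac1{W_0}\int_{-1}^1(1+|\kappa|)\lesssim\frac1{W_0}.
$$

By (5), $p_k$ varies by $O(1/W_0)=O(P/V)$. Also, $z_k$ varies by $O(e^{-Z})$. Hence $v_k=-\sigma_{k+1}W_0(1+o(1))$, and the interval ends at $z_{k+1}(t_3)=-W_0/2$. Put $W=-v_k(t_3)/\sigma_{k+1}$. Then $W=W_0(1+o(1))\ge e^{V/2}$.

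*Step 4: The arrival is an impact.* Let $[t_3,t_4]\subset[t_3,t_*]$ be maximal with $|v_k/\sigma_{k+1}+W|\le8$. By (T), $W/3\le-z_{k+1}\le W+9$ there. Since $V^4=o(W)$, it follows that $\dot p_k\asymp W$. As $\beta_k>0$ and $H\le W^2$,

$$
W\le\dot v_k=\beta_kv_k^2+h_k\dot p_k\le W^4.
$$

Thus $t_4-t_1\lesssim H^{-1/2}=o(V^{-4})$. Consequently $t_4<t_*$ and $v_k(t_4)=-\sigma_{k+1}(W-8)$. The interval $[t_3,t_4]$ is an impact for $-y$. ∎

### 3.3. Proofs of the main results

The cascade needs a first impact. The following lemma, proved in the appendix, supplies it.

**Lemma 11.** *Let Assumption 1 hold, let $\beta^0$ be expanding and let $V_0>0$. There is $N$ such that every admissible trajectory of any order $r\ge N+2$ starting at $\beta^0$ has an impact of size at least $V_0$ at level $N$.*

*Proof of Theorem 5. Step 1: Lower bounds.* Apply Lemma 11 with $V_0$ large.

For $\kappa_F$, iterate Lemma 9 up to level $r-2$ or $r-1$. With its constant $c\le1$, the rescaled size $c^{3/10}V$ is raised at least to the power $13/3$ in each step. We obtain an impact of size at least $\exp((13/3)^{(r-N-2)/2})$.

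For $\kappa_P$, iterate Lemma 10 up to level $r-1$. Since $W/4\ge e^{V/4}$ for large $V$, we obtain an impact of size at least $\operatorname{tow}(r-N-1)$.

At an impact of size $V$ at level $k<r$, we have $|x_{k+1}|\ge V/3-1$ at some time. Taylor's formula on $[0,1]$ gives

$$
|\xi_{k+1}(t)|\le e\max_{j\in[r]}|\xi_j(0)|+\|u\|_\infty.
$$

The initial values are at most $e^{Cr}$, and $\psi_{k+1}\ge e^{-Cr}$. Hence $\|u\|_\infty\ge e^{-Cr}V-e^{Cr}$, which proves both lower bounds.

*Step 2: Upper bounds.* We argue as in [1, Lem. 13]. On the maximal interval of existence of (2), (3), put

$$
K_k=\max\{|z_k^0|,\ 1+\Sigma\sup|v_{k-1}|\}.
$$

For $k<r$, rule (T) gives $|z_k|\le K_k$, and so $|p_k|\le CK_k$. Therefore

$$
K_{k+1}\le\max\{|z^0_{k+1}|,\,CK_k^3\}\ \text{ for }\kappa_F,\qquad K_{k+1}\le\max\{|z^0_{k+1}|,\,CK_ke^{K_k}\}\ \text{ for }\kappa_P.\tag{11}
$$

From $p_r=v_{r-1}-2\lambda z_r/\psi_r^2$, we get $|z_r|\le\max\{|z_r^0|,\psi_r^2\sup|v_{r-1}|/(2\underline\lambda)\}$. The solution thus stays in a compact subset of $\mathcal D^r$, is global, and satisfies $\|u\|_\infty\le e^{Cr}K_r$. Since $|z_k^0|$ grows at most polynomially, iterating (11) completes the proof. ∎

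*Proof of Corollary 6.* Let the $\beta_k^0$ be independent and uniform on $(-\delta,\delta)$, with $\delta=1$ for $\kappa_P$. All statements below hold almost surely.

By the Borel–Cantelli lemmas, $h_k^0\le2k^4$ for large $k$, and the extra condition for $\kappa_P$ holds. By the strong law of large numbers, $k^{-1}\ln\Pi_k(0)$ has a positive limit. Hence the sum in (6), taken at $t=0$, converges to

$$
S=\sigma_1\big(\beta_2^0-\kappa(\beta_1^0)\big)+S'/\kappa'(\beta_1^0),
$$

where $S'$ depends only on $\beta_2^0,\beta_3^0,\dots$. As a function of $\beta_1^0\in(-1,1)$, this is real analytic and unbounded, so it has countably many zeros. By Fubini's theorem, $S\ne0$, and $\beta^0$ is expanding.

Theorem 5, the inequality $\sqrt{13/3}>2$ and dominated convergence now give both assertions. ∎

*Proof of Theorem 7.* Assumption 1 holds once we set $\psi_k=\psi_r$ for $k>r$. Put $Z=z_1^0\asymp1/\varepsilon$ and $V=2\sigma_1Z^3/\sigma_2$. The upper bound follows from (11) with $K_1\asymp Z$.

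For an admissible trajectory, let $T\le Z^{-5/2}$ be maximal with $|z_1-Z|\le Z^{3/4}$ on $[0,T]$. There,

$$
v_1=-\sigma_2V\big(1+O(Z^{-1/4})\big).
$$

Rule (T) gives $|x_3|\lesssim Z^3$, so $z_1=\beta_2-x_2$ varies by $O(Z^{1/2})$. Thus $T=Z^{-5/2}$.

While $z_2\ge-3V/4$, we have $p_2\le-cV$. Hence $z_2$ decreases from $0$ to $-3V/4$ within time $O(Z^{-3})$. By (5), $|\dot v_1|\lesssim Z^5$ and $|\ddot v_1|\lesssim Z^7+Z^2|x_4|$. We have found an impact of size $V\asymp\varepsilon^{-3}$ at level 2.

Lemma 9 now yields an impact of size $W\gtrsim\varepsilon^{-3(13/3)^i}$ at level $2i+2\in\{r-2,r-1\}$. By (7), it lasts for a time $O(W^{-2})$.

- If $r=2i+3$, then $x_r=\beta_r-z_{r-1}$ changes by $\gtrsim W$ during it, so $\|u\|_\infty\gtrsim W^3$.
- If $r=2i+4$, then $x_r$ changes by $\gtrsim W^3$ by (8), so $\|u\|_\infty\gtrsim W^5$.

For the last assertion, take $y(t)=\psi_1(1-\varepsilon)-\psi_2\rho(Zt)$. Here $\rho$ is a fixed smooth, eventually constant function on $[0,\infty)$ with $\rho(s)=s$ near $0$ and $0\le\rho\le\psi_1/\psi_2$. ∎

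### 3.4. Discussion: the source of the cost

**Remark 12.** Admissibility is a property of $y$ alone. The lower bounds on $\|y^{(r)}\|_\infty$ therefore hold for every system (1). They transfer to $u$ if $f$ and $g$ are bounded. We make no claim about time-varying widths or vector-valued outputs.

Some restriction on the widths is needed in Corollary 6(1). Take $\sigma_k=52^{k-1}$ and $|z_k^0|\le2$. If $|v_{k-1}|\le\sigma_k$, then (T) gives $|z_k|\le2$, so $|v_k|\le13\cdot4\sigma_k=\sigma_{k+1}$. The input $u=-\psi_rv_{r-1}$ holds $\beta_r$ constant, and hence $M_r\le\psi_1\,52^{r(r-1)/2}$. Such widths reduce the cost on this inner region, but Theorem 7 still applies to them. $\diamond$

We finally show that a model-free guarantee does not itself require large inputs on the chain. The construction combines contractive sets, see [12], with the reciprocal gain of [1].

**Proposition 13.** *Suppose that some input with $\|u\|_\infty<M$ gives $\|y\|_\infty<\psi_1$ on $[0,\infty)$ for (2) with initial state $\xi^0$. Then there is $\tilde b\in C^1(\mathbb R^r;\mathbb R)$ such that $\Omega=\{\tilde b>0\}$ is bounded and $\xi^0\in\Omega\subset\{|\xi_1|<\psi_1\}$. There is also a locally Lipschitz feedback on $\Omega$ with the following properties.*

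1. *For every system (1) and every initial state with $\xi(0)\in\Omega$, the solution is global, $\inf_t\tilde b(\xi(t))>0$, and $u$ is bounded.*
2. *For (2) with initial state $\xi^0$, we have $\|u\|_\infty\le M$.*

*Proof. Step 1: A contractive set.* By the Landau–Kolmogorov inequality, bounds on $y$ and $y^{(r)}$ on a half-line bound all intermediate derivatives. Multiplying the given trajectory by a sufficiently slow cutoff therefore makes it compactly supported, while preserving its initial state and both strict inequalities. So for some $\theta<1$ and $\gamma>0$, it satisfies

$$
|y(t)|\le\theta\psi_1e^{-\gamma t},\qquad|u(t)|\le\theta Me^{-\gamma t}.
$$

Let $K$ be the set of initial states of all trajectories of (2) with these bounds. It is convex and bounded, and it is closed by weak-\* compactness of the inputs. By null controllability, it contains a ball of some radius $\rho>0$ about $0$. Each such trajectory satisfies $e^{\gamma t}\xi(t)\in K$.

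Write $A\xi=(\xi_2,\dots,\xi_r,0)$. For $w\in\partial K$ with outer unit normal $\nu$, divide $\langle\nu,e^{\gamma t}\xi(t)-w\rangle\le0$ by $t$, where $\xi(0)=w$, and let $t\downarrow0$. This gives

$$
\langle\nu,Aw\rangle\le\theta M|\nu_r|-\gamma\rho.
$$

*Step 2: The feedback.* Let $d=\operatorname{dist}(\xi,K)$, $\delta=\min\{\gamma\rho/2,(1-\theta)\psi_1\}$ and $\tilde b=\frac12(\delta^2-d^2)$. Its gradient is Lipschitz. For $d>0$, it equals $-d\nu$, where $\nu$ is the unit vector from the nearest point of $K$ to $\xi$. For $0<d<\delta$, Step 1 gives $\langle\nu,A\xi\rangle\le\theta M|\nu_r|-\gamma\rho/2$. With $\operatorname{sat}$ denoting saturation to $[-1,1]$ and $L,\lambda>0$, set

$$
u=\theta M\operatorname{sat}(L\nabla_{\xi_r}\tilde b)+\lambda\nabla_{\xi_r}\tilde b/\tilde b.
$$

While $\xi\in\Omega$, the state $\eta$ is bounded, so $|f|\le\bar f$ and $g\ge\underline g>0$ for some constants. Both terms of $u$ have the sign of $-\nu_r$. Hence

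$$
\dot d\le-\frac{\gamma\rho}2+(M+\bar f)|\nu_r|-\frac{\underline g\lambda d\,\nu_r^2}{\tilde b}\le-\frac{\gamma\rho}2+\frac{(M+\bar f)^2\,\tilde b}{4\underline g\lambda d}.
$$

This is negative for small $\tilde b$, which proves the first property.

For (2), at $d=\delta/2$, the saturated term alone gives $\dot d\le-\gamma\rho/2+2M/(L\delta)$. This is negative for large $L$. Since $\xi^0\in K$, we obtain $d\le\delta/2$ for all time. Thus $|u|\le\theta M+4\lambda/(3\delta)\le M$ for small $\lambda$. ∎

In Example 3, Proposition 13 provides, for every order, a feedback that is safe for the whole class (1) and uses $|u|\le0.21$ on the chain. From the same state, the recursive CBF requires a doubly exponential input.

## 4. Conclusion

For the single-input integrator chain under Assumption 1, the typical input cost of the nested funnel domain is doubly exponential in the order. For the logarithmic recursion it is a tower of exponentials. The cost belongs to the domain, so it cannot be removed by a better model or a better choice among the safe inputs.

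For $\kappa_F$, the base of the inner exponential lies between $\sqrt{13/3}\approx2.08$ and $3$, and its exact value remains open. The exponents in Theorem 7 match only for $r=3$. We have not made the thresholds in $r$ and $\varepsilon$ explicit.

## Appendix

*Proof of Lemma 11.* Here $o(1)$ refers to $N\to\infty$, and $Q$ denotes bounds of size $e^{o(N)}$ that may change between occurrences. They depend on $\beta^0$ and the widths, but not on $r$ or the trajectory.

By (4) and Definition 4, the sign of $v_k^0$ is eventually constant. Replacing $y$ by $-y$ if necessary, we take it to be positive. For $\kappa_P$, we consider only those $N$ with $z_{N-1}^0\le-5$. Put $\Pi=\Pi_{N-1}(0)$. By (6), $\Pi\ge e^{\chi N}/Q$.

Let $\Delta$ denote the increment since time $0$. Let $T\le e^{-\chi N/2}$ be maximal such that $|\Delta z_j|\le3$ on $[0,T]$ for all $j<N$. On this interval, $h_j$, $|z_j|$ and $|x_{j+1}|$ are bounded by a polynomial in $N$ for $j<N$. Steps 1 and 2 take place on $[0,T]$.

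*Step 1: The product $\Pi_{N-1}$ changes little.* For $j\le N-2$, equation (4) and $\kappa'(s)\ge1+s^2$ give

$$
|\Delta\beta_j|+\tfrac1{12}|\Delta\beta_j|^3\le|\Delta z_j|\le|\Delta\beta_{j+1}|+QT.\tag{12}
$$

Summation yields $\sum_{j\le N-2}|\Delta\beta_j|^3\le36$ for large $N$. By Hölder's inequality and (12), $\sum_{j<N}|\Delta z_j|=O(N^{2/3})$. Since $\ln h_j$ is Lipschitz in $z_j$,

$$
\Pi/Q\le\Pi_{N-1}(t)\le Q\Pi.
$$

*Step 2: The drive of level $N$ is large and regular.* By (6), $|p_j|\le|v_j|\le Q\Pi_j$ for $j<N$. Iterating (5) gives

$$
\dot v_j=\sum_{i\le j}\frac{\Pi_j}{\Pi_i}\Big(\kappa''(\beta_i)p_i^2+h_i\sigma_i\sigma_{i+1}x_{i+2}\Big),\tag{13}
$$

so $|\dot v_j|\le Q(\Pi_j^2+|x_{j+2}|)$ for $j<N$.

Let $n=\lceil\sqrt N\rceil$. Then $\Pi_n\le Q$, and hence $v_n(t)=v_n^0+o(1)$. Moreover, $v_n^0\ge e^{\chi\sqrt N}$ dominates every polynomial in $N$. Splitting the sum in (6) at $n$ shows that

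$$
v_j=(1+o(1))\,v_n^0\,\Pi_j/\Pi_n\qquad\text{uniformly for }n\le j<N.\tag{14}
$$

In particular, $\Pi/Q\le v_{N-1}\le Q\Pi$. Rule (T) then gives $|x_{N+1}|\le Q\Pi$.

By (5), we now have $|\dot p_j|\le Q\Pi_j^2$ and $|\ddot v_j-h_j\ddot v_{j-1}|\le Q(\Pi_j^3+|x_{j+3}|)$ for $j<N$. Summing as in (13), we conclude that

$$
|\dot v_{N-1}|\le Q\Pi^2,\qquad|\ddot v_{N-1}|\le Q(\Pi^3+|x_{N+2}|).\tag{15}
$$

*Step 3: Level $N$ reaches the wall before time $T$.* Let $t_0\le T$ be maximal with $\sigma_Nz_N\le v_{N-1}/2$ on $[0,t_0]$. This inequality is strict at time $0$, since $|z_N^0|\le Q$. On $[0,t_0]$, we have $p_N\ge v_{N-1}/3$. Hence $t_0\le Q/\Pi$, $z_N$ increases, and $|x_{N+1}|\lesssim v_{N-1}$. Using $\beta_N$ as integration variable and dominated convergence,

$$
\int_0^{t_0}|x_{N+1}|\,dt\le\int_{-1}^1\min\Big\{C,\frac{Q(1+|\kappa(s)|)}{\Pi}\Big\}\,ds=o(1).
$$

Up to time $\min\{T,t_0+\Pi^{-3/2}\}$, we therefore have $|\Delta x_N|\le o(1)+Q\Pi^{-1/2}=o(1)$. Together with (4) and (12), this gives $|\Delta z_j|\le2+o(1)$ for all $j<N$. Since $t_0+\Pi^{-3/2}<e^{-\chi N/2}$, maximality of $T$ implies $T>t_0+\Pi^{-3/2}$.

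Put $V=v_{N-1}(t_0)/\sigma_N$. Then $z_N(t_0)=V/2$, $\Pi/Q\le V\le Q\Pi$ and $Q=V^{o(1)}$. In particular, $V\ge V_0$ for large $N$. On $J=[t_0,t_0+\Pi^{-3/2}]$, estimate (15) gives

$$
|v_{N-1}-\sigma_NV|\le Q\Pi^{1/2}.\tag{16}
$$

*Step 4: The arrival is an impact.* Consider first $\kappa_F$. We have $1-\beta_N(t_0)\le1/V$, and $p_N\gtrsim V$ on $J$ while $z_N\le3V/4$. Thus $z_N$ reaches $3V/4$ within time $O(V^{-2})$, that is, within $J$. By (15) and (16), this is an impact.

Now consider $\kappa_P$, for which $\kappa''(\beta_i)p_i^2=\beta_iv_i^2$. Take $j=N-1$ in (13). The terms with $i<n$ and all terms containing $x_{i+2}$ contribute at most $Q\Pi$ in modulus. By (14), each remaining term equals

$$
(1+o(1))\,\beta_i\,v_{N-1}^2\,\Pi_i/\Pi_{N-1}.
$$

Since $h_i\ge2$, we have $\sum_{i\le N-2}\Pi_i/\Pi_{N-1}\le2/h_{N-1}=1-\beta_{N-1}^2$. Also $z_{N-1}\le-2$ on $[0,T]$, so $\beta_{N-1}\le-\tanh1<-0.76$. Therefore

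$$
\dot v_{N-1}\le\big(\beta_{N-1}+1-\beta_{N-1}^2+o(1)\big)v_{N-1}^2\le-\tfrac14v_{N-1}^2.
$$

Together with (15), this gives $-V^4\le\dot v_{N-1}\le-V$ on $J$. Moreover, $v_{N-1}$ drops by $8\sigma_N$ within time $O(V^{-2})$, that is, within $J$. This is the required impact. ∎
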